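# Flow-Based (1+ε)-Approximation of the Labeling LP in Almost-Linear Time for Metric and Doubling Nonmetric Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Primal-dual graph-cut algorithms certify their labelings with a dual solution of the standard linear programming (LP) relaxation, but this solution is only guaranteed to be within a factor $2d_{\max}/d_{\min}$ of optimal. We show that network flows can reduce this factor to $1+\varepsilon$. Consider a Markov Random Field (MRF) with $m$ edges, $k$ labels, and polynomially bounded nonnegative integer costs. We compute a fractional labeling and a dual solution whose costs differ by a factor of at most $1+\varepsilon$. The running time is $(mk^2)^{1+o(1)}/\varepsilon^3$, almost linear in the size of the LP, in two cases. In the first, the label distance is any metric. In the second, the labels are ordered and the distance satisfies a doubling condition, as the truncated quadratic and Lorentzian priors do. Any other distance that vanishes exactly on equal labels needs at most an extra factor $(d_{\max}/d_{\min})^3$. Any nondecreasing function of the absolute label difference that vanishes at zero takes time $(mk^4)^{1+o(1)}/\varepsilon$. For general distances, a dependence on $d_{\max}/d_{\min}$ is unavoidable, even with six labels, unless all bounded linear feasibility problems can be decided to inverse-polynomial accuracy in almost-linear time.

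**Index Terms**—Markov Random Fields, metric labeling, linear programming, network flows, nonmetric priors, per-instance bounds.

## 1 Introduction

Stereo matching, image restoration, and motion estimation are commonly modeled as labeling problems. We are given a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $m$ edges and no isolated vertices, and labels $\mathcal L=\{1,\dots,k\}$. We seek a labeling $\ell:\mathcal V\to\mathcal L$ minimizing

$$\mathrm{COST}(\ell)=\sum_{p\in\mathcal V}c_p(\ell_p)+\sum_{e=(p,q)\in\mathcal E}\theta_e(\ell_p,\ell_q).$$

The *label costs* $c_p$ are arbitrary. The *separation cost* $\theta_e$ is usually an edge weight times a distance $d$, whose extreme values on distinct labels are denoted $d_{\min}$ and $d_{\max}$.

The standard relaxation [4] gives each vertex a probability vector $x_p$ and each edge a joint distribution $x_e$ with marginals $x_p,x_q$. It minimizes

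$$\mathrm{PRIMAL}(\mathbf x)=\sum_{p,a}c_p(a)x_p(a)+\sum_{e,a,b}\theta_e(a,b)x_e(a,b).\tag{1}$$

Its dual has *balance variables* $y_e=(y_{pq},y_{qp})\in\mathbb R^k\times\mathbb R^k$, which determine *heights* $h_p=c_p+\sum_{q\sim p}y_{pq}$. Writing $y_e\langle a,b\rangle=y_{pq}(a)+y_{qp}(b)$, the dual is

$$\max\ \mathrm{DUAL}(\mathbf y)=\sum_p\min_a h_p(a)\qquad\text{s.t.}\quad y_e\langle a,b\rangle\le\theta_e(a,b)\quad\forall e,a,b.\tag{2}$$

Let $\mathrm{LP}$ denote the common optimal value. An *$\varepsilon$-pair* consists of feasible solutions with $\mathrm{PRIMAL}(\mathbf x)\le(1+\varepsilon)\mathrm{DUAL}(\mathbf y)$.

Komodakis and Tziritas [1] sought the benefits of this LP at the cost of flow computations. Their graph-cut algorithms accept nonmetric distances and produce a feasible $\mathbf y$, which bounds the suboptimality of the labeling on the instance at hand. These bounds were nearly tight in their experiments, but the proven guarantee is the factor $2d_{\max}/d_{\min}$. We ask whether a few flow computations can deliver the full strength of the LP on every instance.

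Throughout, all costs are nonnegative integers bounded by $(mk)^{O(1)}$, and $(mk)^{-O(1)}\le\varepsilon\le1$. The notation $\tilde O$ hides powers of $\log(mk)$.

**Theorem 1.1.** *Under these assumptions, an $\varepsilon$-pair can be computed deterministically within the following times.*

1. *Time $(mk^2)^{1+o(1)}(\kappa/\varepsilon)^3$, given a metric $\rho$ and positive weights $w_e$, integer and polynomially bounded, such that*
$$w_e\rho(a,b)/\kappa\le\theta_e(a,b)\le w_e\rho(a,b).\tag{3}$$
2. *Time $(mk^2)^{1+o(1)}(\Delta/\varepsilon)^3$, if $\theta_e(a,b)=0\Leftrightarrow a=b$ and the doubling condition*
$$\theta_e(a',b')\le\Delta\,\theta_e(a,b)\quad\text{whenever }|a'-b'|\le4|a-b|\tag{4}$$
*holds on every edge.*
3. *Time $(mk^4)^{1+o(1)}/\varepsilon$, if $\theta_e(a,b)=g_e(|a-b|)$ with $g_e$ nondecreasing and $g_e(0)=0$.*

The contributions are the following.

1. For every metric ($\kappa=1$), the relaxation is solved to any fixed relative accuracy in time almost linear in its size, on arbitrary weighted graphs.
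2. The same holds for the usual nonmetric priors. If $\theta_e=g_e(|a-b|)$, with $g_e(0)=0$, $g_e$ nondecreasing, and $g_e(t)/t^2$ positive and nonincreasing for $t\ge1$, then $\Delta\le16$. This covers the truncated quadratic, Lorentzian, and Geman-McClure priors, with arbitrary parameters that may vary between edges.
3. Every distance admitted in [1] is covered, including asymmetric and edge-dependent ones, since (4) holds with $\Delta=d_{\max}/d_{\min}$. This ratio now affects only the running time. Section 7.2 shows that removing it would give an equally fast algorithm for general linear feasibility.

The primal solution is fractional. We do not improve any worst-case ratio for integral labelings, and we report no experiments.

Section 2 reviews related work. Section 3 develops a schema that averages infeasible dual solutions obtained from flows. Sections 4, 5, and 6 derive from it three algorithms, AF1, AF2, and AF3, one for each part of Theorem 1.1. Section 7 treats per-instance bounds and hardness, and Section 8 concludes.

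## 2 Related Work

One family of methods uses graph cuts. Convex priors are minimized exactly by one cut in Ishikawa's layered graph [5]. For other priors, expansion moves [2], [1], hierarchical moves [6], and range moves [7] match the worst-case factors of known LP roundings [3], [4]. These methods are not guaranteed to approach the LP value of a given instance.

A second family works on the LP itself. Tree-reweighted message passing may stop at a suboptimal dual solution [8]. Dual decomposition, which can use graph cuts for its subproblems [9], [10], converges to the optimum of its relaxation, and smoothing gives explicit rates [11], [12]. Those rates bound an additive error that grows with the graph. Since the optimum may consist of a few boundary edges, they guarantee relative accuracy only after polynomially many sweeps. Průša and Werner showed that solving the relaxation exactly is as hard as general linear programming [13], even for the Potts model [14]. We know of no earlier almost-linear bound for relative accuracy with general metrics or truncated quadratic priors.

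Our averaging tools come from combinatorial optimization. The outer loop is the multiplicative-weights method with a bounded-width oracle [15]; Zuzic [19] uses a related boosting of dual solutions for transshipment. Lemma 3.3 is a version of Sherman's area-convexity method [16] (see also [17]), written with optimistic updates [18]. The new ingredients are flow formulations of (2) with small width, a two-level scheme that separates the $k^2$ constraints of an edge from the flow computations, and Lemma 5.2, which handles nonmetric distances.

We use one result on flows. A minimum-cost flow on $M$ arcs with polynomially bounded integer data can be computed deterministically in time $M^{1+o(1)}$ [20], [21]. Optimal node potentials follow from one more such computation [20]. The randomized algorithm in the preprint [22] would turn our $o(1)$ exponents into polylogarithmic factors.

## 3 The Averaging Schema

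In the dual fitting of [1], a dual solution violates (2) by a bounded factor and is then divided by that factor. We instead generate many such solutions, arranging that they violate different constraints. Their average then needs to be divided only by a number close to 1.

### 3.1 Flow Models

Consider linear equations grouped into blocks of $k$, one equation per label. For a block $S$ and $0\le a\le k$, let $\mathbf 1_{S,a}$ indicate its first $a$ equations. We call the system a *prefix system* if the column of each variable has the form $\mathbf 1_{S,a}-\mathbf 1_{S',b}$.

Subtracting from each equation its successor in the block turns $\mathbf 1_{S,a}$ into a unit vector, or into zero if $a=0$. A prefix system therefore describes a network flow, with one arc per variable and an extra ground node. This is the classical consecutive-ones transformation [23].

The value $\mathrm{DUAL}(\mathbf y)$ is the maximum of $\sum_pz_p$ subject to

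$$c_p(a)+\sum_{q\sim p}y_{pq}(a)-z_p-s_p(a)=0,\qquad s_p(a)\ge0.\tag{5}$$

There is one block per vertex, and the columns of $z_p$ and $s_p(a)$ have the required form.

A *flow model* consists of a polytope $Q\subseteq[-1,1]^I$, a linear map $\xi\mapsto\mathbf y(\xi)$, a matrix $B$ of *tests*, and a matrix $\Gamma$ of *guards*. Let $\beta(\xi)$ and $\gamma(\xi)$ be the vectors $B\xi-\mathbf1$ and $\Gamma\xi-\mathbf1$, each with an extra zero entry appended. Their largest entries are denoted $v(\xi)\ge0$ and $v_\Gamma(\xi)\ge0$. We require the following for all $\xi\in Q$.

- **(M1)** $y_e(\xi)\langle a,b\rangle\le(1+v(\xi))\,\theta_e(a,b)$ for all $e,a,b$.
- **(M2)** For each feasible $\mathbf y$, there is $\xi'\in Q$ with $v(\xi')=v_\Gamma(\xi')=0$ and $y_e(\xi')\langle a,b\rangle\ge y_e\langle a,b\rangle$ for all $e,a,b$.
- **(M3)** The description of $Q$, together with (5), is a prefix system with $\tilde O(mk)$ variables. Each variable is free, nonnegative, or confined to an interval with polynomially bounded integer ends. The coordinates of $\xi$ are the bounded variables, each divided by its largest allowed absolute value.

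The model has *widths* $W,K\ge1$ if, in addition:

- **(M4)** $\|B\xi\|_\infty\le W(1+v_\Gamma(\xi))$, and each row of $\Gamma$ has $\ell_1$ norm at most $K$. Products with $B$ and $B^T$ take $\tilde O(mk^2)$ operations. Products with $\Gamma$, its entrywise absolute value $|\Gamma|$, and their transposes take $\tilde O(mk)$.

Thus the tests enforce dual feasibility, while the much smaller set of guards keeps the tests within a narrow range.

Coefficients passed to the flow solver are rounded to $O(\log mk)$ bits. Because $Q$ lies in the cube, this changes each objective by an arbitrarily small inverse polynomial. Every step below tolerates such an error, which is absorbed by halving its accuracy parameter.

**Lemma 3.1.** *Assume (M3). A function $\mathrm{DUAL}(\mathbf y(\xi))-\sum_i(a_i\xi_i+b_i\xi_i^2)$, with $b_i\ge0$ and polynomially bounded coefficients, can be maximized over $Q$ to any inverse-polynomial additive error by $\tilde O(1)$ minimum-cost flows on $\tilde O(mk)$ arcs.*

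*Proof.* For fixed $\xi$, an optimal basic solution uses only a forest of unbounded arcs. We may therefore give these arcs polynomial capacities. It remains to minimize a separable convex cost $C$ over flows, which we do by piecewise-linear refinement, in the spirit of [24].

Fix a mesh $\tau$ whose inverse is a large polynomially bounded integer. By total unimodularity, the interpolation of $C$ on this mesh has a minimizer $\phi^*$ on the mesh. Its cost is within an inverse polynomial of the true minimum.

Given a feasible mesh flow $\phi$, interpolate the cost of arc $i$ only at its bounds, at $\phi_i$, and at the points $\phi_i\pm2^j\tau$ ($j\ge0$) within its bounds. Call the result $\hat C\ge C$. Minimizing $\hat C$ is a flow problem with logarithmically many parallel copies of each arc, and it has a mesh solution $\phi'$. The midpoint of $\phi_i$ and $\phi_i^*$ is enclosed by interpolation points that lie between $\phi_i$ and $\phi_i^*$. Convexity gives

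$$C(\phi')\le\hat C\big(\tfrac12(\phi+\phi^*)\big)\le\tfrac12\big(C(\phi)+C(\phi^*)\big).$$

Each step halves the error, so logarithmically many steps suffice. ∎

### 3.2 Extracting a Primal-Dual Pair

A *price* is a nonnegative combination $A(\xi)$ of entries of $\beta(\xi)$ and $\gamma(\xi)$. Given $\lambda\ge\mathrm{LP}$ and $0<\delta\le1$, our goal is to find $\bar\xi\in Q$ and a price $A$ such that

$$\mathrm{DUAL}(\mathbf y(\bar\xi))-\lambda v(\bar\xi)\ \ge\ \max_{\xi\in Q}\big[\mathrm{DUAL}(\mathbf y(\xi))-A(\xi)\big]-\delta\lambda.\tag{6}$$

This condition plays the role of relaxed complementary slackness.

**Theorem 3.2.** *Assume (M1)–(M3), and suppose that the zero set of each $\theta_e$ is a band $\{(a,b):|a-b|\le r_e\}$, $r_e\ge0$. Then an $\varepsilon$-pair can be found by achieving (6) $O(\log mk)$ times, with $\delta=\varepsilon/4$ and $1/k\le\lambda\le(mk)^{O(1)}$. The additional time is $(mk^2)^{1+o(1)}$.*

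*Proof.* Put $v=v(\bar\xi)$ and $\mathbf y^{\rm fit}=\mathbf y(\bar\xi)/(1+v)$, which is feasible by (M1). Since label costs are nonnegative and $\mathrm{DUAL}(\mathbf y^{\rm fit})\le\lambda$,

$$\mathrm{DUAL}(\mathbf y(\bar\xi))\le(1+v)\,\mathrm{DUAL}(\mathbf y^{\rm fit})\le\mathrm{DUAL}(\mathbf y^{\rm fit})+\lambda v.\tag{7}$$

The maximum in (6) is a flow problem. Its optimal potentials give Lagrange multipliers $x_p(a)$ for (5). Since $z_p$ is free and $s_p\ge0$, each $x_p$ is a probability vector. By LP duality, the maximum equals

$$\max_{\xi\in Q}\Big[\sum_px_p\cdot\Big(c_p+\sum_{q\sim p}y_{pq}(\xi)\Big)-A(\xi)\Big].$$

The contribution of edge $e$ is $\sum_{a,b}x_p(a)x_q(b)\,y_e(\xi)\langle a,b\rangle$. So, by (M2), the maximum is at least $\sum_px_p\cdot h_p$ for the heights of every feasible $\mathbf y$. By transportation duality, the best such value is $\mathrm{PRIMAL}(\mathbf x)$, where $x_e$ is an optimal coupling of $x_p$ and $x_q$. One flow on $O(mk^2)$ arcs finds all these couplings. With (6) and (7), we obtain

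$$\mathrm{PRIMAL}(\mathbf x)\le\mathrm{DUAL}(\mathbf y^{\rm fit})+\delta\lambda.$$

Start with $\lambda$ equal to one plus the cost of any labeling. After each run, take the first applicable case.

*Case 1:* $\mathrm{PRIMAL}(\mathbf x)<1/k$. Let $X_p$ be the cumulative distribution of $x_p$. Draw one uniform $U\in(0,1]$ and set $\ell_p=\min\{a:X_p(a)\ge U\}$ for every $p$. Then

$$\Pr[\ell_p>\ell_q+r_e]\le\sum_a\big(X_q(a)-X_p(a+r_e)\big)_+\le k\sum_{a>b+r_e}x_e(a,b),$$

and symmetrically. Positive costs are at least 1, so $\Pr[\mathrm{COST}(\ell)>0]\le k\,\mathrm{PRIMAL}(\mathbf x)<1$. The bad values of $U$ form $O(mk)$ intervals, and sorting finds a good value. The resulting labeling and $\mathbf y=0$ both have value zero.

*Case 2:* $\mathrm{PRIMAL}(\mathbf x)\ge\lambda/2$. Then $\mathrm{DUAL}(\mathbf y^{\rm fit})\ge(1-\varepsilon/2)\mathrm{PRIMAL}(\mathbf x)$, so we have an $\varepsilon$-pair.

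*Case 3:* Otherwise, halve $\lambda$ and repeat. The new $\lambda$ still exceeds $\mathrm{PRIMAL}(\mathbf x)\ge\max\{\mathrm{LP},1/k\}$. ∎

All three classes in Theorem 1.1 satisfy the assumption on zero sets.

### 3.3 Main Routines for Enforcing Guards and Tests

Squares and absolute values of vectors are taken entrywise. Let $S_\alpha(N)=\alpha\ln\sum_j\exp(N_j/\alpha)$. Its gradient $\pi=\nabla S_\alpha(N)$ is a probability vector, and

$$\pi\cdot D\ \le\ S_\alpha(N+D)-S_\alpha(N)\ \le\ \pi\cdot D+\pi\cdot D^2/\alpha.\tag{8}$$

The left inequality holds for all $D$, and the right one for $\|D\|_\infty\le\alpha$.

The inner routine enforces the guards. Its number of rounds must be linear in $K$ for the total time to be almost linear in $mk^2$.

**Lemma 3.3.** *Let $F$ be continuous and concave on $Q$. Let $\gamma$ have $\nu$ entries, and let the rows of $\Gamma$ have $\ell_1$ norm at most $K\ge1$. For $0<\eta\le1$, one can find $\bar\xi\in Q$ and a probability vector $\bar\pi$ with*

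$$F(\bar\xi)-v_\Gamma(\bar\xi)\ge\max_{Q}\,[F-\bar\pi\cdot\gamma]-\eta$$

*in $T=O(K\eta^{-1}\log\nu)$ rounds. Each round uses $O(1)$ products with $\Gamma$, $|\Gamma|$, and their transposes, and one approximate maximization of $F$ minus a separable convex quadratic.*

*Proof.* Append a zero row to $|\Gamma|$. Put $\alpha=80K$ and $\xi_0=0$. In round $t$, define

$$M_t=\sum_{s=1}^{t-1}\gamma(\xi_s)+\gamma(\xi_{t-1})-|\Gamma|\xi_{t-1}^2,\qquad\pi_t=\nabla S_\alpha(M_t),\qquad\sigma_t=|\Gamma|^T\pi_t,$$

and let $\xi_t$ minimize, to within $\eta/4$ over $Q$,

$$\Phi_t(\xi)=\sum_{s=1}^t\big(\pi_s\cdot\gamma(\xi)-F(\xi)\big)+\sigma_t\cdot\xi^2.$$

Output the averages $\bar\xi$ and $\bar\pi$ over $t=1,\dots,T$. For the analysis, set $\Phi_0=0$, $\sigma_0=0$, $\xi_{T+1}=\xi_T$, and $\chi_t=\xi_t-\xi_{t-1}$.

Evaluating $\Phi_{t-1}$ at the midpoint of $\xi_{t-1}$ and $\xi_t$ shows that $\Phi_{t-1}(\xi_t)\ge\min\Phi_{t-1}+\frac12\sigma_{t-1}\cdot\chi_t^2-\eta/4$. (This is trivial for $t=1$.) Hence

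$$\min\Phi_t-\min\Phi_{t-1}\ge\pi_t\cdot\gamma(\xi_t)-F(\xi_t)+(\sigma_t-\sigma_{t-1})\cdot\xi_t^2+\tfrac12\sigma_{t-1}\cdot\chi_t^2-\tfrac\eta2.$$

Let $N_t=\sum_{s=1}^t\gamma(\xi_s)-|\Gamma|\xi_{t+1}^2$ and $E=\frac12\sum_{t=2}^T\sigma_{t-1}\cdot\chi_t^2$. Summation by parts and the concavity of $F$ give

$$\min\Phi_T\ge\sum_{t=1}^T\pi_t\cdot(N_t-N_{t-1})+E-TF(\bar\xi)-\eta T/2.\tag{9}$$

Next, $|N_t-M_t|\le|\Gamma|(3|\chi_t|+2|\chi_{t+1}|)\le10K$. By Cauchy-Schwarz,

$$(N_t-M_t)^2\le K|\Gamma|(15\chi_t^2+10\chi_{t+1}^2).$$

Apply (8) at $M_t$, using the right inequality for $N_t$ and the left one for $N_{t-1}$. This yields

$$S_\alpha(N_t)-S_\alpha(N_{t-1})\le\pi_t\cdot(N_t-N_{t-1})+\tfrac1{80}\,\sigma_t\cdot(15\chi_t^2+10\chi_{t+1}^2).\tag{10}$$

For $t\ge2$ we have $\|M_t-M_{t-1}\|_\infty\le5K$, so $\pi_t\le2\pi_{t-1}$ and $\sigma_t\le2\sigma_{t-1}$. Also $\sigma_1\cdot\chi_1^2\le K$. The last terms in (10) therefore sum to at most $E+K$.

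Finally,

$$S_\alpha(N_T)\ge Tv_\Gamma(\bar\xi)-K,\qquad S_\alpha(N_0)\le\alpha\ln\nu,\qquad\min\Phi_T\le K-T\max_Q[F-\bar\pi\cdot\gamma].$$

Substituting into (9) proves the claim with error $(3K+80K\ln\nu)/T+\eta/2$. ∎

The outer routine enforces the tests. Let $\beta$ have $\nu'$ entries, and put

$$\lambda'=10W\lambda,\qquad\alpha'=36W^2/\delta,\qquad T'=\lceil4\alpha'\delta^{-1}\ln\nu'\rceil.$$

**Averaging Schema.** *For $i=1,\dots,T'$:*

1. *Set $\omega_i=\nabla S_{\alpha'}\big(\sum_{j<i}\beta(\xi^j)\big)$.*
2. *Apply Lemma 3.3 to $F(\xi)=\big(\mathrm{DUAL}(\mathbf y(\xi))-\lambda\,\omega_i\cdot\beta(\xi)\big)/\lambda'$ with $\eta=\delta/(20W)$. Call the output $\xi^i,\pi^i$.*
3. *Set $A_i=\lambda\,\omega_i\cdot\beta+\lambda'\,\pi^i\cdot\gamma$.*

*Return the average $\bar\xi$ of the $\xi^i$ and the average $A$ of the $A_i$.*

**Theorem 3.4.** *For a flow model of widths $W,K$, the schema achieves (6) using $\tilde O(K(W/\delta)^3)$ minimum-cost flows on $\tilde O(mk)$ arcs and $\tilde O(mk(k+K)(W/\delta)^3)$ other operations.*

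*Proof.* Write $D_i=\mathrm{DUAL}(\mathbf y(\xi^i))$ and $u=v_\Gamma(\xi^i)$. Lemma 3.3 gives

$$D_i-\lambda\,\omega_i\cdot\beta(\xi^i)-\lambda'u\ \ge\ \max_Q[\mathrm{DUAL}-A_i]-\delta\lambda/2.\tag{11}$$

The maximum is nonnegative, by (M2) applied to $\mathbf y=0$. By (M4), $1+v(\xi^i)\le W(1+u)$. The first inequality in (7), applied to $\xi^i$, then gives $D_i\le W(1+u)\lambda$. Also $\|\beta(\xi^i)\|_\infty\le W(1+u)+1$. Thus (11) implies

$$10Wu\le2W(1+u)+1+\delta/2.$$

It follows that $u\le1$ and $\|\beta(\xi^i)\|_\infty\le3W$. Summing (8) now yields

$$v(\bar\xi)\le\frac1{T'}\sum_i\omega_i\cdot\beta(\xi^i)+\frac{9W^2}{\alpha'}+\frac{\alpha'\ln\nu'}{T'}\le\frac1{T'}\sum_i\omega_i\cdot\beta(\xi^i)+\frac\delta2.$$

Average (11) over $i$. The function $\mathrm{DUAL}$ is concave, and an average of maxima is at least the maximum of the average, so (6) follows.

There are $\tilde O(W^2/\delta^2)$ outer rounds, each with $O(1)$ products involving $B$. Each contains $\tilde O(KW/\delta)$ inner rounds, implemented by Lemma 3.1. ∎

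It remains to construct flow models with $K=O(k)$ and small $W$.

## 4 The AF1 Algorithm

Assume (3). A network can bound the differences of balance variables at consecutive labels, so we first arrange the labels along a line. The following bound is Matoušek's line embedding [25], and we include a proof of the form we need.

**Lemma 4.1.** *In time $\tilde O(k^2)$, the labels can be numbered so that $\sum_{i=a}^{b-1}\rho(i,i+1)\le12k\,\rho(a,b)$ for all $a<b$.*

*Proof.* A cluster of level $j$ is a component of the graph joining labels at distance at most $2^j$. Clusters of level $-1$ are singletons. We order each cluster $C$ of level $j$ as a path of length at most $6|C|2^j$, keeping its subclusters contiguous.

Choose one representative per subcluster. List the subclusters in the order in which a depth-first traversal of a spanning tree of $C$ meets their representatives. Distances between consecutive representatives total at most $2|C|2^j$. A subcluster $C'$ has diameter at most $|C'|2^{j-1}$, so the jumps between subclusters total at most $3|C|2^j$. By induction, the paths inside them total at most $3|C|2^j$ as well.

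For given $a,b$, apply this bound with $2^{j-1}<\rho(a,b)\le2^j$. ∎

We also compute a spanner of $\rho$: a graph on $\mathcal L$ with $O(k\log k)$ edges whose shortest-path distances exceed $\rho$ by a factor of at most $\varsigma=O(\log k)$. This takes deterministic time $\tilde O(k^2)$ [26].

Fix an edge $e=(p,q)$ and write $w=w_e$. For $a\ne b$, let $j(a,b)=\lceil\log_2(w\rho(a,b))\rceil$, and let $J$ be its largest value.

**Variables.** We use a function $\varphi$ with $\varphi(k)=0$, represented by its increments, subject to $|\varphi(a)-\varphi(a+1)|\le w\rho(a,a+1)$. We also use slacks $u^j(a),\bar u^j(a)\in[0,2^j]$ for $0\le j\le J$. Set

$$y_{pq}=\varphi-\sum_ju^j,\qquad y_{qp}=-\varphi-\sum_j\bar u^j.$$

Unlike in [1], conjugate balance variables need not be opposite. That restriction would replace a nonmetric distance by its shortest-path closure and could lower the dual optimum.

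**Tests.** For each $a\ne b$, the test is

$$\Big(\varphi(a)-\varphi(b)-\sum_{j\le j(a,b)}\big(u^j(a)+\bar u^j(b)\big)\Big)\Big/\theta_e(a,b).\tag{12}$$

Omitting the larger slacks prevents it from becoming very negative.

**Guards.** For each spanner edge $ab$, the guards are $\pm(\varphi(a)-\varphi(b))/(w\rho(a,b))$.

**Theorem 4.2.** *Under (3), this is a flow model with $W=\kappa(\varsigma+8)$ and $K=12k$.*

*Proof.* We have $y_e\langle a,a\rangle\le0$, and for $a\ne b$ the value $y_e\langle a,b\rangle$ is at most the numerator of (12). This proves (M1). In (5), an increment of $\varphi$ has column $\mathbf1_{p,a}-\mathbf1_{q,a}$, and a slack has a negated unit column. This proves (M3).

For (M2), let $y_e=(f,f')$ be feasible, and put $\varphi(b)=\max_a\{f(a)-w\rho(a,b)\}$. Then $|\varphi(a)-\varphi(b)|\le w\rho(a,b)$, and $f\le\varphi\le-f'$ by (3). Adding a constant to $f$ and $\varphi$, and subtracting it from $f'$, makes $\varphi(k)=0$. The increment bounds and guards are satisfied.

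Define the slacks by

$$\sum_{i\le j}u^i=\min\{\varphi-f,\ 2^{j+1}-1\},\qquad\sum_{i\le j}\bar u^i=\min\{-\varphi-f',\ 2^{j+1}-1\}.$$

The resulting balance variables dominate $(f,f')$. If neither sum in (12) is truncated, its numerator is $f(a)+f'(b)\le\theta_e(a,b)$. Otherwise, the numerator is at most $w\rho(a,b)-(2^{j(a,b)+1}-1)\le0$.

For (M4), summing guards along a spanner path gives $|\varphi(a)-\varphi(b)|\le\varsigma(1+v_\Gamma)w\rho(a,b)$. The slacks in (12) total at most $8w\rho(a,b)$. Together with (3), this gives $W$, and Lemma 4.1 gives $K$. The matrix products are computed with prefix sums. ∎

AF1 is the schema applied to this model. Theorems 3.2, 3.4, and 4.2 prove part 1 of Theorem 1.1.

## 5 The AF2 Algorithm

For the truncated quadratic distance $\min\{(a-b)^2,T^2\}$ with $T<k$, the best $\kappa$ in (3) grows linearly with $T$. To avoid this loss, AF2 keeps a separate copy of the balance variables for every scale of label difference.

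### 5.1 Two Properties of Bands

A *pair* is an element $y=(f,f')\in\mathbb R^k\times\mathbb R^k$, with $y\langle a,b\rangle=f(a)+f'(b)$. The *band* $Z(r)$ is $\{(a,b):|a-b|\le r\}$. Inequalities "on $Z(r)$" refer to the values $y\langle a,b\rangle$. Let $\mathbf1_a\in\mathbb R^k$ indicate the labels that are at most $a$.

The first property is the dual form of Ishikawa's construction [5]. It says that a network can enforce nonnegativity on a band exactly.

**Lemma 5.1.** *For an integer $r\ge0$, a pair is nonnegative on $Z(r)$ if and only if it is a nonnegative combination of unit vectors and the pairs $(\mathbf1_{a+r},-\mathbf1_a)$ and $(-\mathbf1_a,\mathbf1_{a+r})$, $a\in\mathcal L$.*

*Proof.* Each listed generator is nonnegative on $Z(r)$.

Conversely, suppose $(\mu,\mu')$ has nonnegative inner product with every generator. Then $\mu,\mu'\ge0$, and taking $a=k$ shows that their masses are equal. Their cumulative sums satisfy $X'(a)\le X(a+r)$ and $X(a)\le X'(a+r)$. Hence their quantile coupling is supported on $Z(r)$. So $(\mu,\mu')$ has nonnegative inner product with every pair that is nonnegative on $Z(r)$. Farkas' lemma completes the proof. ∎

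A feasible pair is small from above on a narrow band, but it may be extremely negative there. This would make $W$ large. The second property says that such negative values can be removed without changing any positive value.

**Lemma 5.2.** *Let $r\ge1$ and $\tau>0$, and suppose $y\le\tau$ on $Z(2r)$. Then there is a pair $\tilde y$ such that*

$$y\le\tilde y\le\max\{y,0\}\quad\text{and}\quad|\tilde y|\le6\tau\qquad\text{on }Z(r).$$

*Proof.* Write $y\langle a,b\rangle=f(a)-u(b)$. Call $a$ *active* if $f(a)>u(b)$ for some $b$ with $|a-b|\le r$. If no label is active, take $\tilde y=0$.

Otherwise, choose a maximal set of active labels $a_1<\dots<a_n$ with gaps greater than $r$, and call them anchors. Give $a_i$ the window $I_i=[f(a_i)-\tau,\ f(a_i)+\tau]$. Then

$$f(a)\le\max I_i\ \text{ if }|a-a_i|\le r,\qquad u(b)\ge\min I_i\ \text{ if }|b-a_i|\le2r.\tag{13}$$

The second inequality is the hypothesis. For the first, let $b$ witness that $a_i$ is active. Then $|a-b|\le2r$, so $f(a)\le u(b)+\tau<f(a_i)+\tau$.

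Put $a_0=-\infty$, $a_{n+1}=\infty$, and $I_0=I_{n+1}=\emptyset$. For $0\le i\le n$, let $\Psi_i:\mathbb R\to\mathbb R$ be continuous, with slope 1 on $I_i\cup I_{i+1}$ and slope 0 elsewhere. Choose the additive constants successively so that $\Psi_{i-1}=\Psi_i$ on $I_i$. On the segment $a_i\le a<a_{i+1}$, define

$$\tilde f(a)=\Psi_i(f(a)),\qquad\tilde u(a)=\Psi_i(u(a)).$$

Let $\tilde y=(\tilde f,-\tilde u)$, and fix $(a,b)\in Z(r)$.

*Case 1: $a$ and $b$ lie in the same segment $i$.* The range of $\Psi_i$ has length at most $4\tau$, which bounds $|\tilde y\langle a,b\rangle|$. If $y\langle a,b\rangle\le0$, then $y\langle a,b\rangle\le\tilde y\langle a,b\rangle\le0$, because $\Psi_i$ is nondecreasing and 1-Lipschitz.

If $y\langle a,b\rangle>0$, then $a$ is active. By maximality, it is within $r$ of $a_i$ or $a_{i+1}$. By (13), the interval $[u(b),f(a)]$ lies in the window of that anchor. Hence $\tilde y\langle a,b\rangle=y\langle a,b\rangle$.

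*Case 2: $a$ and $b$ lie in different segments.* The segments are then $i-1$ and $i$ for some $i$, and both labels are within $r$ of $a_i$. Write $I_i=[l,h]$. After subtracting a common constant, both $\Psi_{i-1}$ and $\Psi_i$ are the identity on $[l,h]$ and take values in $[l-2\tau,h+2\tau]$. So $|\tilde y\langle a,b\rangle|\le6\tau$.

By (13), $f(a)\le h$ and $u(b)\ge l$. Therefore

$$f(a)\le\tilde f(a)\le\max\{f(a),l\},\qquad\min\{u(b),h\}\le\tilde u(b)\le u(b).$$

This gives $\tilde y\langle a,b\rangle\ge y\langle a,b\rangle$. Equality holds if $f(a)$ and $u(b)$ both lie in $[l,h]$. Otherwise, the same inequalities give $\tilde f(a)\le\tilde u(b)$. ∎

### 5.2 The Flow Model

Assume the hypotheses of part 2 of Theorem 1.1, and fix an edge $e$. Let $r_0=0$ and $r_j=2^{j-1}$ for $1\le j\le J$, where $J=O(\log k)$ and $r_J\ge k-1$. Write $Z_j=Z(r_j)$. The *level* of $(a,b)$ is the least $j$ with $(a,b)\in Z_j$. For $j\ge1$, let $\tau_j$ be the maximum of $\theta_e$ on $Z(2r_j)$. By (4),

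$$\tau_j\le\Delta\,\theta_e(a,b)\quad\text{for every }(a,b)\text{ of level }j.\tag{14}$$

**Variables.** We use pairs $y^1,\dots,y^J$, and set $y^0=0$ and $y_e=y^J$. Both components of $y^j$ are written in the basis $\mathbf1_1,\dots,\mathbf1_k$, with coefficients in $[-12\tau_j,12\tau_j]$. We impose

$$y^{j+1}\le y^j\quad\text{on }Z_j,\qquad0\le j<J.\tag{15}$$

**Tests.** For $(a,b)$ of level $j\ge1$, the test is $y^j\langle a,b\rangle/\theta_e(a,b)$.

**Guards.** At level $j\ge1$, call the labels $1,1+r_j,1+2r_j,\dots$ representatives. The guards are $\pm y^j\langle a,b\rangle/(6\tau_j)$ for all $(a,b)\in Z_j$ in which $a$ or $b$ is a representative. There are $O(k)$ of them per level.

**Theorem 5.3.** *Under these hypotheses, this is a flow model with $W=18\Delta$ and $K=4k$.*

*Proof.* If $(a,b)$ has level $j$, then (15) gives $y_e\langle a,b\rangle\le y^j\langle a,b\rangle$. This proves (M1), including the case $j=0$.

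For (M3), Lemma 5.1 expresses (15) as two blocks of equations $y^j-y^{j+1}-n^j=0$, where $n^j$ is a nonnegative combination of $4k$ generators. The column of each generator is a difference of two prefixes. A coefficient of $y^j$ occurs with a negative prefix in one block of level $j-1$. It occurs with a positive prefix in one block of level $j$, or in (5) if $j=J$. We thus have a prefix system with $O(k\log k)$ variables per edge.

For (M2), call the given feasible pair $y^{J+1}$. For $j=J,\dots,1$, obtain $y^j$ from $y^{j+1}$ by Lemma 5.2 with $r=r_j$ and $\tau=\tau_j$. Inductively, $y^{j+1}\le\theta_e$ on $Z(2r_j)$, so the lemma applies. It gives

$$y^{j+1}\le y^j\le\theta_e\quad\text{and}\quad|y^j|\le6\tau_j\qquad\text{on }Z_j.$$

Thus all tests and guards hold, and $y^J$ dominates the given pair. Condition (15) holds as well; for $j=0$ it follows from $\theta_e(a,a)=0$.

It remains to check the coefficient bounds. Shift the components $f,f'$ of $y^j$ by opposite constants so that $f'(k)=0$. The coefficients of $f$ are $f(k)=y^j\langle k,k\rangle$ and

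$$f(a)-f(a+1)=y^j\langle a,a\rangle-y^j\langle a+1,a\rangle.$$

They are bounded by $12\tau_j$, and so are those of $f'$.

For (M4), let $\hat a$ be the largest representative not exceeding $a$. If $(a,b)\in Z_j$, then

$$y^j\langle a,b\rangle=y^j\langle a,\hat a\rangle-y^j\langle\hat b,\hat a\rangle+y^j\langle\hat b,b\rangle.$$

All three terms on the right are guarded. Hence $|y^j\langle a,b\rangle|\le18\tau_j(1+v_\Gamma)$, and (14) gives $W$. A guard row has at most $2k$ nonzero entries, each of absolute value 2, which gives $K$. The matrix products again use prefix sums. ∎

AF2 is the schema applied to this model. Theorems 3.2, 3.4, and 5.3 prove part 2 of Theorem 1.1.

## 6 AF3: Extending AF2 to All Monotone Priors

Now let $\theta_e(a,b)=g_e(|a-b|)$, with $g_e$ nondecreasing and $g_e(0)=0$. The prior may vanish on small differences or rise abruptly, so (4) may fail. We therefore choose the bands by cost.

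Let $\tau_0=0$ and $\tau_j=2^{j-1}$ for $1\le j\le J$, where $J=O(\log mk)$ and $\tau_J\ge g_e(k-1)$. Let $r_j$ be the largest $r\le k-1$ with $g_e(r)\le\tau_j$. Use the variables, constraints (15), and tests of Section 5.2, with the coefficients of $y^j$ now bounded by $k\tau_j$. There are no guards.

**Theorem 6.1.** *For these priors, the model satisfies (M1)–(M3), and every row of $B$ has $\ell_1$ norm at most $4k^2$.*

*Proof.* Properties (M1) and (M3) follow as in Theorem 5.3.

For (M2), again proceed downward from the given pair. Suppose $y^{j+1}=(f,-u)$ is at most $\theta_e$ on $Z_j$, and hence at most $\tau_j$ there. Let $\Psi:\mathbb R\to[0,k\tau_j]$ be continuous, with slope 1 on $\bigcup_a[f(a)-\tau_j,f(a)]$ and slope 0 elsewhere. Put $y^j=(\Psi\circ f,-\Psi\circ u)$.

On $Z_j$, this preserves positive values and moves the others toward zero. So $y^{j+1}\le y^j\le\theta_e$ there. The coefficients of $y^j$ are bounded by $k\tau_j$. Condition (15) for $j=0$ holds because $\theta_e$ vanishes on $Z_0$.

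Finally, $\theta_e(a,b)\ge\tau_j/2$ at level $j\ge1$. Each test has at most $2k$ nonzero entries, each at most $2k$. ∎

AF3 applies Lemma 3.3 once, with $B$ in place of $\Gamma$, $F=\mathrm{DUAL}/\lambda$, and $\eta=\delta$. The conclusion is exactly (6), with $A=\lambda\,\bar\pi\cdot\beta$. There are $\tilde O(k^2/\delta)$ rounds. Each needs $\tilde O(1)$ flows on $\tilde O(mk)$ arcs and $\tilde O(mk^2)$ other operations. With Theorem 3.2, this proves part 3 of Theorem 1.1.

## 7 Consequences and Limits

### 7.1 Per-Instance Suboptimality Bounds

Let $\mathrm{OPT}$ be the least cost of a labeling. An $\varepsilon$-pair satisfies $\mathrm{LP}/(1+\varepsilon)\le\mathrm{DUAL}(\mathbf y)\le\mathrm{OPT}$, which gives the following.

**Corollary 7.1.** *For an instance covered by Theorem 1.1 with $\mathrm{LP}>0$, and for every labeling $\ell$, the computed dual solution satisfies*

$$\frac{\mathrm{COST}(\ell)}{\mathrm{OPT}}\ \le\ \frac{\mathrm{COST}(\ell)}{\mathrm{DUAL}(\mathbf y)}\ \le\ (1+\varepsilon)\,\frac{\mathrm{OPT}}{\mathrm{LP}}\cdot\frac{\mathrm{COST}(\ell)}{\mathrm{OPT}}.$$

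The accuracy of such bounds was studied experimentally in [1]. Here the only loss beyond $1+\varepsilon$ is the integrality gap of the instance itself, which no solution of (2) can avoid.

The primal solution can also be passed to any rounding procedure for (1), such as those of [4]. The procedure then keeps its guarantee up to a factor $1+\varepsilon$, and $\mathbf y$ certifies the result.

### 7.2 General Nonmetric Distances

Let $d_R$ be the distance on $\mathbb Z_6$ that equals 0 on equal labels, 1 on cyclically adjacent labels, and $R$ otherwise. For large $R$, its relaxation can encode arbitrary linear equations. The reduction follows the approach of Průša and Werner [13], [14], adapted to constant-factor approximation.

**Theorem 7.2.** *Suppose that $\mathrm{LP}$ can be approximated within a factor 2 in time $m^{1+o(1)}$ for the distance $d_R$, unit weights, and label costs in $\{0,R\}$, for every polynomial bound on $R$. Let $Cu=b$ be a system with $s$ nonzero integer entries, bounded by $s^{O(1)}$, and let $\zeta\ge s^{-O(1)}$. Then time $s^{1+o(1)}$ suffices to distinguish the following cases:*

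- *the system has a solution in the unit cube;*
- *$\|Cu-b\|_\infty>\zeta$ throughout the unit cube.*

*Proof.* We first simplify the system. Treat $b$ as the coefficients of an unknown fixed to 1, and move negative terms to the other side. Divide by a polynomially bounded power of two that exceeds every row's total absolute coefficient. Introduce unknowns for $u_j/2,u_j/4,\dots$, expand the coefficients in binary, and introduce partial sums.

This gives $\tilde O(s)$ equations of the forms $u+u'=u''$ and $u=1$, over $[0,1]$. Solutions of the original system extend to solutions of the new one. A residual of $\eta$ in the new system gives a residual of $s^{O(1)}\eta$ in the original one. Each equation of the first form says that three *literals*, namely $u$, $u'$, and $1-u''$, sum to 1.

We give each vertex a list of labels of cost 0, with all other labels costing $R$. For each unknown $u$, create a path $u^{(0)},\dots,u^{(5)}$, where $u^{(i)}$ has list $\{i,i+3\}$. The intended masses on these labels are $u$ and $1-u$. Between consecutive vertices, the only listed pairs of cost below $R$ are $(i,i+1)$ and $(i+3,i+4)$, so the masses are copied. For an equation $u=1$, shrink the list of $u^{(0)}$ to $\{0\}$.

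For each equation with three literals, create a vertex with list $\{0,2,4\}$, and associate one literal with each listed label $i$. Join the vertex to $u^{(i)}$ if that literal is $u$, and to $u^{(i+3)}$ if it is $1-u$. The neighbor has list $\{i,i+3\}$. The only listed pairs of cost below $R$ are $(i,i)$ and $(i\pm2,i+3)$. Thus the edge equates the two masses on label $i$.

The graph has $m=\tilde O(s)$ edges. If the system is solvable, the intended masses give $\mathrm{LP}\le m$.

Conversely, suppose $\mathrm{LP}\le2m$. In an optimal solution, the total mass on labels and pairs of cost $R$ is at most $2m/R$. Each edge then enforces its equality to within $2m/R$. Reading $u$ as the mass of label 0 at $u^{(0)}$ satisfies every simplified equation to within $O(m/R)$. For a sufficiently large polynomial $R$, the original residual is at most $\zeta$. An estimate in $[\mathrm{LP},2\,\mathrm{LP}]$ therefore distinguishes the two cases. ∎

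For $d_R$, both (3) and (4) hold with $\kappa=\Delta=R$. So the polynomial dependence on $\kappa$ or $\Delta$ in Theorem 1.1 cannot be made subpolynomial without an almost-linear algorithm for general bounded linear feasibility.

## 8 Conclusions

For every metric, and for ordered labels with a doubling prior, $\tilde O(k/\varepsilon^3)$ flow computations on layered networks determine the labeling relaxation to within $1+\varepsilon$, given polynomially bounded integer data. Their number depends only polylogarithmically on the size of the image. Nearly optimal LP certificates are therefore available in time almost linear in the size of the LP, including for truncated quadratic priors with any truncation level.

The algorithms are theoretical, and we have not optimized the logarithmic factors or the powers of $1/\varepsilon$. Two questions remain open. For priors with a short description, the dual has only $O(mk)$ variables, and a running time close to $mk$ would match the cost of one sweep of expansion moves. It is also open whether the doubling condition can be dropped without the extra factor $k^2$ incurred by AF3.

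## References

[1] N. Komodakis and G. Tziritas, "Approximate Labeling via Graph Cuts Based on Linear Programming," *IEEE TPAMI*, vol. 29, no. 8, 2007.

[2] Y. Boykov, O. Veksler, and R. Zabih, "Fast Approximate Energy Minimization via Graph Cuts," *IEEE TPAMI*, vol. 23, no. 11, 2001.

[3] J. Kleinberg and É. Tardos, "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields," *J. ACM*, vol. 49, 2002.

[4] C. Chekuri, S. Khanna, J. Naor, and L. Zosin, "A Linear Programming Formulation and Approximation Algorithms for the Metric Labeling Problem," *SIAM J. Discrete Math.*, vol. 18, no. 3, 2005.

[5] H. Ishikawa, "Exact Optimization for Markov Random Fields with Convex Priors," *IEEE TPAMI*, vol. 25, no. 10, 2003.

[6] M.P. Kumar and D. Koller, "MAP Estimation of Semi-Metric MRFs via Hierarchical Graph Cuts," *Proc. UAI*, 2009.

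[7] M.P. Kumar, O. Veksler, and P.H.S. Torr, "Improved Moves for Truncated Convex Models," *J. Machine Learning Research*, vol. 12, 2011.

[8] V. Kolmogorov, "Convergent Tree-Reweighted Message Passing for Energy Minimization," *IEEE TPAMI*, vol. 28, no. 10, 2006.

[9] N. Komodakis, N. Paragios, and G. Tziritas, "MRF Energy Minimization and Beyond via Dual Decomposition," *IEEE TPAMI*, vol. 33, no. 3, 2011.

[10] A. Osokin and D. Vetrov, "Submodular Relaxation for Inference in Markov Random Fields," *IEEE TPAMI*, vol. 37, no. 7, 2015.

[11] V. Jojic, S. Gould, and D. Koller, "Accelerated Dual Decomposition for MAP Inference," *Proc. ICML*, 2010.

[12] J. Lee, A. Pacchiano, P. Bartlett, and M.I. Jordan, "Accelerated Message Passing for Entropy-Regularized MAP Inference," *Proc. ICML*, 2020.

[13] D. Průša and T. Werner, "Universality of the Local Marginal Polytope," *IEEE TPAMI*, vol. 37, no. 4, 2015.

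[14] D. Průša and T. Werner, "LP Relaxation of the Potts Labeling Problem Is as Hard as Any Linear Program," *IEEE TPAMI*, vol. 39, no. 7, 2017.

[15] S. Plotkin, D. Shmoys, and É. Tardos, "Fast Approximation Algorithms for Fractional Packing and Covering Problems," *Math. Operations Research*, vol. 20, no. 2, 1995.

[16] J. Sherman, "Area-Convexity, $\ell_\infty$ Regularization, and Undirected Multicommodity Flow," *Proc. STOC*, 2017.

[17] M.B. Cohen, A. Sidford, and K. Tian, "Relative Lipschitzness in Extragradient Methods and a Direct Recipe for Acceleration," *Proc. ITCS*, 2021.

[18] A. Rakhlin and K. Sridharan, "Optimization, Learning, and Games with Predictable Sequences," *Proc. NIPS*, 2013.

[19] G. Zuzic, "A Simple Boosting Framework for Transshipment," *Proc. ESA*, 2023.

[20] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum Flow and Minimum-Cost Flow in Almost-Linear Time," *Proc. FOCS*, 2022; arXiv:2203.00671.

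[21] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A Deterministic Almost-Linear Time Algorithm for Minimum-Cost Flow," *Proc. FOCS*, 2023.

[22] A. Wice, "Maximum Flow and Minimum-Cost Flow in Near-Linear Time," arXiv:2612.21496, 2026.

[23] A.F. Veinott and H.M. Wagner, "Optimal Capacity Scheduling—I," *Operations Research*, vol. 10, no. 4, 1962.

[24] D.S. Hochbaum and J.G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *J. ACM*, vol. 37, no. 4, 1990.

[25] J. Matoušek, "Bi-Lipschitz Embeddings into Low-Dimensional Euclidean Spaces," *Comment. Math. Univ. Carolinae*, vol. 31, no. 3, 1990.

[26] L. Roditty, M. Thorup, and U. Zwick, "Deterministic Constructions of Approximate Distance Oracles and Spanners," *Proc. ICALP*, 2005.
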